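# Step-Sizes Alone Escape Saddle Points in Polynomial Time: A Sharp Bandwidth Threshold for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotonic learning rates are often credited with moving iterates away from saddle points. For gradient descent (GD) without injected noise, theory has not supported this: saddle avoidance is known only asymptotically, and with a small constant step-size it can take exponential time. We show that a bandwidth-based step-size is enough. From a random start, plain GD with step-sizes in a band around a Chebyshev schedule finds an approximate second-order stationary point of any lower-bounded function with Lipschitz gradient and Hessian in polynomial time. For curvature tolerance $\gamma$ in dimension $d$, the largest step-size is $\widetilde{\mathcal O}(d^2/\gamma)$. Moreover, we prove that this size is necessary up to logarithmic factors. Below it, every step-size sequence, including adaptive and random ones, needs superpolynomial time.

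## 1 Introduction

Gradient descent
$$x^{t+1}=x^t-\eta^t\nabla f(x^t)\tag{1}$$
is the basic method of non-convex learning. In problems such as matrix completion and phase retrieval, the only obstacles on the way to a good solution are strict saddle points. Du et al. [7] asked whether randomly initialized GD passes them in polynomial time. They proved that a constant step-size $\eta\le 1/L$, with $L$ the smoothness constant, can need $e^{\Omega(d)}$ iterations, and concluded that the iterates have to be perturbed.

Practical step-sizes are not constant. Cyclical schedules [13, 18] raise the step-size repeatedly, and faster passage through saddle regions is one of the reasons offered for them [18]. This leaves the following question.

*Can the choice of $\eta^t$ alone make (1) find approximate local minima in polynomial time? If so, how large must the step-sizes be?*

To the best of our knowledge, both parts have been open. The difficulty is that a step-size only rescales the gradient, so it cannot create a component along an escape direction. Such a component must be inherited from the initial point, and earlier iterations may have contracted it exponentially.

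Our approach comes from the bandwidth framework, introduced by Wang and Yuan [20] and developed for non-convex problems by Wang and Johansson [19]. There the step-size is a boundary function times a free factor from a fixed interval. Progress is proved stage by stage for all choices of that factor, which can then be used for another purpose. The guarantees in [19] concern first-order stationarity. We keep this structure, choose a boundary function that nearly preserves volume in stable directions, and use the free factor to keep the iteration map away from singularity.

### 1.1 Contributions

- We prove that plain GD with a bandwidth-based step-size reaches an approximate second-order stationary point in polynomial time (Theorem 3.1). The method uses no additive noise, momentum, function values or Hessian information. Its only feedback is whether the gradient norm exceeds a threshold.
- We prove that every step-size sequence in $[0,\bar\eta]$, where $\bar\eta\ge1/\gamma$, needs $\exp(\widetilde\Omega(d/\sqrt{\gamma\bar\eta}))$ iterations on one fixed function (Theorem 4.2). This extends the lower bound of [7] from small constant step-sizes to arbitrary policies far outside the stable range.
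- The two results match: polynomial time becomes possible at $\bar\eta=\widetilde\Theta(d^2/\gamma)$ (Corollary 4.3).

### 1.2 Related Work

**Saddle avoidance without noise.** GD with a small constant step-size avoids strict saddles almost surely [12]. This has been extended to larger and piecewise constant step-sizes [17], to a backtracking line-search [14], and recently to general vanishing schedules [15]. None of these results gives a rate. Exit times from a single saddle are bounded in [6], provided that the iterate arrives with a sufficient unstable component. Muşat and Boumal [14] use that a generic step-size makes the Jacobian of (1) invertible almost everywhere. Our Lemmas A.2 and A.3 are quantitative forms of that observation.

**Escape with noise.** Polynomial bounds are known when isotropic noise is added [9, 10], or when stochastic gradients have variance along the directions of negative curvature [5]. Jin et al. [10] bound the volume of the set where GD is stuck after a fresh perturbation. We have no fresh perturbation, so we follow volume along the whole trajectory.

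**Chebyshev step-sizes.** These go back at least to Young [21]. The stable ordering is due to Lebedev and Finogenov [11]. Agarwal, Goel and Zhang [1] bounded all partial products and studied the reversed order, which is the one used here. Lemma A.1(b) is a version of their bounds, and we include a short proof. Altschuler and Parrilo [2] exploit that the limiting arcsine law contracts all curvatures at the same rate. These works use the schedule to accelerate convex minimization.

**Organization:** Section 2 fixes the setting. Sections 3 and 4 present the upper and lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Set-Up

We minimize $f\in C^2(\mathbb R^d)$ by (1) in exact arithmetic. Norms are Euclidean or operator norms.

**Assumption 1.** We have $f^*=\inf f>-\infty$, $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$.

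**Assumption 2.** The point $x^0$ lies in a cube $Q$ of side $2R$ and has a density bounded by $(2R_0)^{-d}$. Moreover, $f-f^*\le\Delta$ on $Q$.

The uniform distribution on $Q$, used in [7], has $R_0=R$. A Gaussian conditioned on a cube that holds most of its mass also qualifies.

For $\epsilon>0$ and $0<\gamma\le L$, we call $x$ an *$(\epsilon,\gamma)$-second-order stationary point* (SOSP) if
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\gamma .$$
The customary choice is $\gamma=\sqrt{\rho\epsilon}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Non-asymptotic Convergence of GD to Second-Order Stationary Points

In this section, we construct the band and state its guarantee. For $\psi\in(0,\pi)$ and $n$ a power of two, define lists of angles by
$$\Theta(1,\psi)=(\psi),\qquad \Theta(2n,\psi)=\Theta(n,\pi-\psi/2)\ \text{followed by}\ \Theta(n,\psi/2).$$
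Let $k\ge2$ be the smallest power of two such that
$$k\ge1000\,d\sqrt{L/\gamma}\,\ln k.\tag{2}$$
Then $k\ge2^{14}$ and $k=\mathcal O\big(d\sqrt{L/\gamma}\,\ln(2dL/\gamma)\big)$. Write $\Theta(k,\pi/2)=(\theta_0,\dots,\theta_{k-1})$. The boundary function, the relative width of the band and the gradient threshold are
$$\delta_j=\frac1{\sin^2(\theta_j/2)},\qquad w=\frac1{64k^3},\qquad G=\min\Big\{\epsilon,\frac{L^2}{\rho k^8}\Big\}.$$

> **Algorithm 1: GD with a Chebyshev Band**
>
> **Input:** $x^0$ and $T$. Set $j=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $u^t$ uniformly from $[1-w,1]$, independently of the past.
> 2. If $\|\nabla f(x^t)\|>G$, set $\eta^t=1/(2L)$ and $j\leftarrow0$ (*safeguard step*).
> 3. Otherwise, set $\eta^t=u^t\delta_j/L$ and $j\leftarrow (j+1)\bmod k$ (*band step*).
> 4. Set $x^{t+1}=x^t-\eta^t\nabla f(x^t)$.

A *stage* starts with a band step at $j=0$. It consists of the consecutive band steps taken until the counter returns to $0$ or the run ends.

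### 3.1 Convergence Under the Chebyshev Band

**Theorem 3.1.** *Under Assumptions 1 and 2, let $\zeta\in(0,1)$ and run Algorithm 1 with*
$$T\ge k\cdot\max\Big\{1,\ \frac{L\Delta}{G^2},\ \ln\frac{R+L/\rho}{R_0},\ \ln\frac2\zeta\Big\}.$$
*With probability at least $1-\zeta$, at least three quarters of $x^0,\dots,x^{T-1}$ are $(\epsilon,\gamma)$-SOSPs. All step-sizes satisfy*
$$\frac1{2L}\le\eta^t\le\frac{2k^2}L=\mathcal O\Big(\frac{d^2\ln^2(2dL/\gamma)}\gamma\Big).$$

**Polynomial time without perturbations.** Apart from the logarithmic terms, the iteration count is
$$\mathcal O\Big(k+\frac{kL\Delta}{\epsilon^2}+\frac{k^{17}\rho^2\Delta}{L^3}\Big).$$
No strict saddle property, spectral gap or isolation of critical points is assumed. In particular, the hard function of [7] is solved in polynomial time from the same initialization. We have not optimized the exponent, and the bound for perturbed GD [10] remains much smaller.

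**Remark 3.2 (The random factor is not a perturbation).** If $f$ is even in a coordinate that starts at zero, then that coordinate stays zero for every choice of $u^t$. The escape component comes from $x^0$. Theorem 4.2 also shows that randomizing small step-sizes does not help.

### 3.2 Descent and Volume Growth Within a Stage

Replacing $f$ by $y\mapsto(\rho^2/L^3)f(Ly/\rho)$ multiplies lengths by $\rho/L$, gradients by $\rho/L^2$, Hessians by $1/L$ and step-sizes by $L$. Algorithm 1 and Theorem 3.1 are invariant under this change. Here and in Appendix A we therefore take $L=\rho=1$, so that $\gamma\le1$ and $G\le k^{-8}$.

The first lemma holds for every step-size policy in the band.

**Lemma 3.3.** *Let a stage of length $n$ visit $y_0,\dots,y_n$, with arbitrary factors $u_j\in[1-w,1]$. Then $\|y_j-y_0\|\le2k^2G$ for all $j\le n$, and $f(y_n)\le f(y_0)+G^2/8$.*

For a band step with counter $j$, let $\sigma^t$ be the least singular value of $I-\eta^t\nabla^2f(x^t)$, and set
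$$\beta_j=2\delta_j^2k^{-8},\qquad W^t=\min\{1,\sigma^t/\beta_j\}.\tag{3}$$
For a safeguard step, set $W^t=1$.

**Lemma 3.4.** *Let $\mathcal S$ be the set of iterations of a stage, and let $D_{\mathcal S}$ count the $t\in\mathcal S$ with $\lambda_{\min}(\nabla^2f(x^t))<-\gamma$. Then*
$$\prod_{t\in\mathcal S}\big|\det(I-\eta^t\nabla^2f(x^t))\big|\ \ge\ k^{-14d}\,e^{D_{\mathcal S}\sqrt\gamma/2}\prod_{t\in\mathcal S}(W^t)^d .$$

Thus each stable direction loses only a polynomial factor per stage, while negative curvature gains an exponential one. By (2), a full stage near a saddle expands volume. By Lemma 3.3, there are few safeguard steps and the iterates stay in a cube of polynomial size. The expansion therefore cannot continue for long. Long steps can make the iteration map non-injective, and the weights $W^t$ account for this.

## 4 Lower Bound for GD Under Narrow Bands

In this section, we show that step-sizes of order $d^2/\gamma$ are needed. A long step expands directions of large positive curvature, so the mechanism of [7] does not apply directly. We use a short list of curvatures that every admissible step-size contracts on average. Their geometric spacing is in the spirit of Newman's approximation of $|x|$ [16].

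**Lemma 4.1.** *Let $K\ge e^4$ and $\ell=\ln K$. There are $n\le C\ell^3$ numbers $\lambda_0,\dots,\lambda_{n-1}\in(0,1]$ and weights $\mu_i>0$ with sum one such that*
$$\prod_{i}|1-\eta\lambda_i|^{\mu_i}\le(1+\eta)^{-a}\quad\text{for all }\eta\in[0,K],\qquad\text{where } a=\frac{c}{\sqrt K\,\ell^4}.$$

We then chain blocks with these curvatures by smooth gates, following the chain constructions of [7, 3].

**Theorem 4.2.** *Let $\bar\eta,\gamma,R>0$, $K=\max\{\gamma\bar\eta,e^4\}$, $\ell=\ln K$ and $d\ge C\ell^3$. There is a coercive $f\in C^\infty(\mathbb R^d)$ that satisfies Assumption 1 with $L=C\gamma\ell^6$ and $\rho=C\gamma\ell^8/R$, has $f-f^*\le C\gamma R^2d$ on $[-R,R]^d$, and has the following property. For every $x^0\in[-R,R]^d$ and every sequence $\eta^t\in[0,\bar\eta]$, an iterate $x^t$ of (1) can be a $(\gamma R,\gamma)$-SOSP only if*
$$t\ge\exp\Big(\frac{c\,d}{\sqrt K\,\ell^7}\Big)-1 .$$

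Since $\gamma^2/\rho\le\gamma R$, the theorem also covers the choice $\gamma=\sqrt{\rho\epsilon}$.

**Corollary 4.3.** *Consider the problems with $L=\rho=\gamma d$, $\Delta=\gamma d^2$, $\epsilon=\gamma$ and $x^0$ uniform on $[-1,1]^d$, for large $d$.*

*(a) Step-sizes at most $Cd^2\ln^2d/\gamma$ suffice to reach an $(\epsilon,\gamma)$-SOSP in $\mathrm{poly}(d)$ iterations with probability at least $1-e^{-d}$.*

*(b) On one such problem, every sequence of step-sizes in $[0,d^2/(\gamma\ln^{18}d)]$ needs $d^{\Omega(\ln d)}$ iterations.*

**Remark 4.4 (Consequences for cyclical step-sizes).** The sequence in Theorem 4.2 may be chosen with full knowledge of $f$ and $x^0$. Hence cosine [13], triangular [18], step-decay, trust-region-ish [4] and line-search policies all need $e^{\Omega(d)}$ iterations when they use exact gradients and step-sizes of order at most $1/\gamma$.

## 5 Conclusion

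We have shown that step-sizes alone let randomly initialized GD find approximate local minima in polynomial time. The largest step-size required for this is $\widetilde\Theta(d^2/\gamma)$ in the worst case.

Our policy uses one bit of feedback per iteration, and we do not know whether a fully predetermined schedule can succeed. The best polynomial rate is also open. Finally, the hard function has $\Delta$ proportional to $d$, so smaller step-sizes may suffice when $\Delta$ does not grow with the dimension.

## A Proofs of Lemmas and Theorem in Section 3

Recall that $L=\rho=1$. Let $P_{i,n}(\lambda)=\prod_{i\le j<n}(1-\delta_j\lambda)$, with empty products equal to one.

**Lemma A.1.** *Let $0\le i<n\le k$.*

*(a) We have $\delta_j\ge1$ and $\sum_{j<k}\delta_j=2k^2$.*

*(b) For $\lambda\in[0,1]$, we have $|P_{0,n}(\lambda)|\le1$ and $|P_{i,n}(\lambda)|\le\delta_i|P_{i+1,n}(\lambda)|\le4k^2$.*

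*(c) For $\lambda\le-\gamma/2$, we have $P_{0,n}(\lambda)\ge\frac14e^{n\sqrt\gamma/2}$.*

*(d) For $\lambda\in[0,1]$, let $j^*$ minimize $|\lambda-1/\delta_j|$ over $0\le j<k$. Then $|1-\delta_j\lambda|\ge k^{-2}$ for $j\ne j^*$, and*
$$\prod_{j<n,\ j\ne j^*}|1-\delta_j\lambda|\ge\frac1{32k^5}.$$

**Proof.** Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. We have
$$\mathcal T_{2m}-\cos\psi=2\big(\mathcal T_m+\cos\tfrac\psi2\big)\big(\mathcal T_m-\cos\tfrac\psi2\big).$$
Induction over powers of two therefore gives
$$\prod_{\theta\in\Theta(m,\psi)}\Big(1-\frac\lambda{\sin^2(\theta/2)}\Big)=\frac{\mathcal T_m(1-2\lambda)-\cos\psi}{1-\cos\psi}.\tag{4}$$
On $[0,1]$, the modulus of (4) is at most $\max\{1,\cot^2(\psi/2)\}$.

(a) By (4), $P_{0,k}(\lambda)=\mathcal T_k(1-2\lambda)$. Differentiating at $0$ and using $\mathcal T_k'(1)=k^2$ gives the sum. The identity also shows that the $\theta_j$ are a permutation of $(2l-1)\pi/(2k)$, $1\le l\le k$.

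(b) By induction, every proper prefix of $\Theta(m,\psi)$ is a concatenation of lists $\Theta(m',\psi')$ with $\psi'>\pi/2$. Its product thus has modulus at most one on $[0,1]$. The same holds for the full list $\Theta(k,\pi/2)$, which proves the first claim. The second follows from $|1-\delta_i\lambda|\le\delta_i$.

For the third, define the *weight* of a nonempty contiguous segment as the modulus of its product after the first factor is replaced by $1/\sin^2(\theta/2)$, where $\theta$ is its first angle. We show that segments of $\Theta(m,\psi)$ have weight at most $(\pi m/\psi)^2$. For $m=1$, this is $\sin(\psi/2)\ge\psi/\pi$.

A segment inside the second half of $\Theta(2m,\psi)$ has weight at most $(2\pi m/\psi)^2$ by induction. Any other segment is a segment of the first half followed by a prefix, possibly empty or full, of the second. With $y=\psi/4<\pi/4$, its weight is at most
$$\Big(\frac{\pi m}{\pi-2y}\Big)^2\cot^2y\le\Big(\frac{\pi m}{2y}\Big)^2=\Big(\frac{2\pi m}\psi\Big)^2 .$$
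Here we used $\sin(\frac\pi2-y)/(\frac\pi2-y)\le(\sin y)/y$. Taking $(m,\psi)=(k,\pi/2)$ gives the bound $4k^2$.

(c) Let $m>n/2$ be the largest power of two not exceeding $n$. The first $m$ angles form a list $\Theta(m,\psi)$ with $\cos\psi\le0$, and every factor exceeds one. Since $\cosh\sqrt\gamma\le1+\gamma$, (4) gives
$$P_{0,n}(\lambda)\ge\tfrac12\mathcal T_m(1+\gamma)\ge\tfrac12\cosh(m\sqrt\gamma)\ge\tfrac14e^{n\sqrt\gamma/2}.$$

(d) Adjacent nodes $1/\delta_j$ differ by $\sin(\frac\pi{2k})\sin(\frac{l\pi}k)\ge2/k^2$, where $1\le l<k$. So every node other than $1/\delta_{j^*}$ is at distance at least $k^{-2}$ from $\lambda$. As $\delta_j\ge1$, the first claim follows.

Write $\lambda=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and choose $j$ with $|\theta-\theta_j|\le\pi/(2k)$. Since $|d\lambda/d\theta|\le1/2$,
$$|P_{0,k}(\lambda)|=|\sin k(\theta-\theta_j)|\ge\frac{2k}\pi|\theta-\theta_j|\ge k\,|\lambda-1/\delta_{j^*}|.$$
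Hence $\prod_{j<k,\,j\ne j^*}|1-\delta_j\lambda|\ge k/\delta_{j^*}\ge1/(2k)$, by continuity if $\lambda$ is a node. The indices $j\ge n$ other than $j^*$ form at most two segments. By (b), deleting them costs at most a factor $16k^4$. ∎

**Proof (of Lemma 3.3).** We have $\|\nabla f(y_j)\|\le G$ for $j<n$, so Lemma A.1(a) gives $\|y_j-y_0\|\le r:=2k^2G$. Put $H=\nabla^2f(y_0)$ and
$$q(y)=\langle\nabla f(y_0),y-y_0\rangle+\tfrac12\langle H(y-y_0),y-y_0\rangle,\qquad v_j=\nabla q(y_j).$$
Then $y_{j+1}=y_j-\delta_j(v_j+e_j)$, where $e_j=u_j\nabla f(y_j)-v_j$ satisfies
$$\|e_j\|\le wG+\frac{r^2}2\le\Big(\frac1{64k^3}+\frac2{k^4}\Big)G\le\frac G{50k^3}.$$
In an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i\in[-1,1]$, the model splits as $q=\sum_iq_i$.

Suppose that $\lambda_i>0$. Unrolling $v_{j+1}=(I-\delta_jH)v_j-\delta_jHe_j$ gives
$$v_{n,i}=P_{0,n}(\lambda_i)v_{0,i}-\lambda_iz_i,\qquad z_i=\sum_{j<n}\delta_jP_{j+1,n}(\lambda_i)e_{j,i}.$$
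By Lemma A.1(b),
$$q_i(y_n)=\frac{v_{n,i}^2-v_{0,i}^2}{2\lambda_i}\le|v_{0,i}||z_i|+\frac{z_i^2}2 .$$
By the same lemma, the vector of these $z_i$ has norm at most $4k^2\sum_j\|e_j\|\le0.08\,G$. So these coordinates contribute at most $0.09\,G^2$ to $q(y_n)$.

Suppose that $\lambda_i\le0$. Then $q_i$ is concave, so
$$q_i(y_{j+1})-q_i(y_j)\le-\delta_jv_{j,i}(v_{j,i}+e_{j,i})\le\delta_je_{j,i}^2/4 .$$
These coordinates contribute at most $\frac14\sum_j\delta_j\|e_j\|^2\le k^{-4}G^2$.

Finally, $f(y_n)-f(y_0)\le q(y_n)+r^3/6$ and $r^3/6\le2k^{-2}G^2$. The three bounds add up to less than $G^2/8$. ∎

**Proof (of Lemma 3.4).** Index the steps of the stage by $j=0,\dots,n-1$. Fix $i$, let $\lambda^{(j)}$ be the $i$-th smallest eigenvalue of $\nabla^2f(y_j)$, and put $\lambda=\lambda^{(0)}$. Weyl's inequality and Lemma 3.3 give $|\lambda^{(j)}-\lambda|\le2k^{-6}$. Let
$$a_j=|1-\delta_j\lambda|,\qquad\tilde a_j=|1-u_j\delta_j\lambda^{(j)}|.$$
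Since $1-u_j\delta_j\lambda^{(j)}=u_j(1-\delta_j\lambda)+(1-u_j)+u_j\delta_j(\lambda-\lambda^{(j)})$, we have
$$\tilde a_j\ge(1-w)a_j-w-4k^{-4}.$$
Thus $\tilde a_j\ge(1-\frac1{2k})a_j$ whenever $a_j\ge k^{-2}$. Note also that $(1-\frac1{2k})^k\ge\frac12$.

If $\lambda<0$, then all $a_j\ge1$, and $\prod_j\tilde a_j\ge\frac12P_{0,n}(\lambda)\ge\frac12$.

If $\lambda\in[0,1]$, apply Lemma A.1(d) to the indices $j\ne j^*$. When $j^*<n$, the remaining factor satisfies $\tilde a_{j^*}\ge\sigma_{j^*}\ge\beta_{j^*}W_{j^*}\ge2k^{-8}\prod_jW_j$. Whether or not $j^*<n$, we obtain
$$\prod_j\tilde a_j\ge\frac12\cdot\frac1{32k^5}\cdot2k^{-8}\prod_jW_j\ge k^{-14}\prod_jW_j .$$

If $D_{\mathcal S}>0$, then the smallest eigenvalue has $\lambda\le-\gamma+2k^{-6}\le-\gamma/2$ by (2). For this eigenvalue, Lemma A.1(c) improves the bound to
$$\prod_j\tilde a_j\ge\tfrac18e^{n\sqrt\gamma/2}\ge k^{-14}e^{D_{\mathcal S}\sqrt\gamma/2}.$$
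Multiplying over $i=1,\dots,d$ completes the proof. ∎

The next lemma replaces the change-of-variables formula for a long step.

**Lemma A.2.** *Let $\eta>0$, $\beta\ge2\eta^2G$, $\Phi(x)=x-\eta\nabla f(x)$ and $\mathcal A=\{x:\|\nabla f(x)\|\le G\}$. Let $\sigma(x)$ be the least singular value of $\Phi'(x)$, and let $W=\min\{1,\sigma/\beta\}$. For every Borel $\varphi\ge0$,*
$$\int_{\mathcal A}\varphi(\Phi(x))\,W(x)^d\,|\det\Phi'(x)|\,dx\le\int_{\mathbb R^d}\varphi(y)\,dy .$$
*For $\eta=1/2$, the same holds with $\mathcal A=\mathbb R^d$ and $W\equiv1$.*

**Proof.** The area formula [8, Section 3.3] states that
$$\int h\,|\det\Phi'|\,dx=\int\sum_{x\in\Phi^{-1}(y)}h(x)\,dy$$
for Lipschitz $\Phi:\mathbb R^d\to\mathbb R^d$ and measurable $h\ge0$. It therefore suffices to show that $\sum_{x\in\mathcal A\cap\Phi^{-1}(y)}W(x)^d\le1$ for each $y$. The last claim follows because $\frac12\nabla f$ is a contraction, so that $\Phi$ is injective.

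For the first claim, let $x\ne x'$ be preimages of $y$ in $\mathcal A$. Taylor's theorem gives
$$0=\|\Phi(x')-\Phi(x)\|\ge\sigma(x)\|x'-x\|-\tfrac\eta2\|x'-x\|^2 .$$
By symmetry, $\|x-x'\|\ge2\max\{\sigma(x),\sigma(x')\}/\eta$. The open balls of radius $\sigma(x)/\eta$ around the preimages are therefore disjoint. Their centers lie within $\eta G$ of $y$.

If one radius exceeds $\eta G$, then there is only one preimage in $\mathcal A$, and the claim holds since $W\le1$. Otherwise all the balls lie in the ball of radius $2\eta G$ around $y$. Comparing volumes gives $\sum_x(\sigma(x)/(2\eta^2G))^d\le1$. ∎

The freedom inside the band is used in the following lemma.

**Lemma A.3.** *Let $N$ be the number of stages in the run. With probability at least $1-\zeta/2$,*
$$\sum_{t<T}\ln(1/W^t)\le2N+2\ln(2/\zeta).$$

**Proof.** Condition on $x^0,u^0,\dots,u^{t-1}$, and suppose that step $t$ is a band step with counter $j$. Let $\lambda$ be an eigenvalue of $\nabla^2f(x^t)$ and let $0<\xi\le1/2$. The event $|1-u^t\delta_j\lambda|\le\xi$ requires $\delta_j\lambda\ge1/2$, so it confines $u^t$ to an interval of length at most $4\xi$.

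As $\beta_j\le8k^{-4}\le1/2$, a union bound over the eigenvalues gives
$$\Pr(1/W^t>y)\le p^t/y\quad\text{for }y\ge1,\qquad p^t:=4d\beta_j/w .$$
Hence the conditional mean of $(W^t)^{-1/2}$ is at most $1+\int_1^\infty p^ty^{-2}dy\le e^{p^t}$. Put $p^t=0$ on safeguard steps. The tower property then gives
$$\mathbb E\prod_{t<T}(W^t)^{-1/2}e^{-p^t}\le1 .$$
Over one stage, the $p^t$ sum to at most $512\,d\,k^{-5}\sum_j\delta_j^2\le2048\,d/k\le1$. So $\sum_tp^t\le N$, and Markov's inequality proves the claim. ∎

**Proof (of Theorem 3.1).** The bounds on $\eta^t$ follow from Lemma A.1(a). Put $\Gamma=T/k$. By hypothesis, $\Gamma$ is at least each of $1$, $\Delta/G^2$, $\ln((R+1)/R_0)$ and $\ln(2/\zeta)$.

*Step 1: deterministic bounds.* Let $s$ be the number of safeguard steps, and let $E\ge sG^2$ be the sum of $\|\nabla f(x^t)\|^2$ over them. A stage has length $k$, is followed by a safeguard step, or ends the run. Hence $N\le\Gamma+s+1$.

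A safeguard step decreases $f$ by at least $\frac38\|\nabla f(x^t)\|^2$. Together with Lemma 3.3, this gives
$$\tfrac38E\le\Delta+\tfrac18NG^2\le\Delta+\tfrac18E+\tfrac18(\Gamma+1)G^2 .$$
Thus $E\le5\Gamma G^2$. For every $x^0\in Q$ and every choice of factors, it follows that
$$s\le5\Gamma,\qquad N\le7\Gamma,\qquad\|x^T-x^0\|\le\frac E{2G}+2k^2GN\le\Gamma .\tag{5}$$
In particular, $x^T$ lies in the cube $Q'$ of side $2(R+\Gamma)$ concentric with $Q$.

*Step 2: an upper bound on volume growth.* Put $J^t=(W^t)^d|\det(I-\eta^t\nabla^2f(x^t))|$. Fix all the factors $u^t$ and a pattern $\omega\in\{\text{safeguard},\text{band}\}^T$. These data fix the counters and the step-sizes. Step $t$ is then a fixed map $\Phi_t$, and $J^t$ is a fixed function of $x^t$.

Let $\mathcal A_t=\mathcal A$ on band steps and $\mathcal A_t=\mathbb R^d$ otherwise. Define
$$\varphi_T=\mathbf 1_{Q'},\qquad\varphi_t=\mathbf 1_{\mathcal A_t}\cdot J^t\cdot(\varphi_{t+1}\circ\Phi_t).$$
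Lemma A.2 applies because $\beta_j\ge2(\eta^t)^2G$ on band steps. It gives $\int\varphi_0\le\dots\le\int\varphi_T=\operatorname{vol}Q'$.

Let $Q_\omega$ be the set of $x^0\in Q$ from which Algorithm 1 follows $\omega$. On $Q_\omega$, we have $\varphi_0=\prod_tJ^t$ by (5). Hence $\int_{Q_\omega}\prod_tJ^t\,dx^0\le\operatorname{vol}Q'$.

Give a pattern with $s$ safeguard steps the weight $k^{-s}(1-1/k)^{T-s}$. These weights sum to one. Summing over patterns, using the density bound and averaging over the factors, we obtain
$$\mathbb E\Big[k^{-s}(1-1/k)^{T-s}\prod_{t<T}J^t\Big]\le\Big(\frac{R+\Gamma}{R_0}\Big)^d\le\Big(\Gamma\,\frac{R+1}{R_0}\Big)^d\le e^{2d\Gamma}.$$
By Markov's inequality, (5) and $\ln k\ge9$, with probability at least $1-\zeta/2$,
$$\sum_{t<T}\ln J^t\le2d\Gamma+s\ln k+\frac{2T}k+\ln\frac2\zeta\le6\,d\,\Gamma\ln k .\tag{6}$$

*Step 3: a lower bound on volume growth.* Let $D$ count the band steps with $\lambda_{\min}(\nabla^2f(x^t))<-\gamma$. By Lemma A.3 and (5), we have $\sum_t\ln(1/W^t)\le16\Gamma$ with probability at least $1-\zeta/2$. Each safeguard step has $J^t\ge2^{-d}$. On this event, Lemma 3.4 yields
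$$\sum_{t<T}\ln J^t\ge\frac{D\sqrt\gamma}2-14dN\ln k-32d\Gamma-sd\ln2\ge\frac{D\sqrt\gamma}2-104\,d\,\Gamma\ln k .\tag{7}$$

With probability at least $1-\zeta$, both (6) and (7) hold. By (2), we then have
$$D\le220\,d\,\Gamma\ln k/\sqrt\gamma\le0.22\,T .$$
Also $s\le5T/k\le0.01\,T$. Since $G\le\epsilon$, every iterate not counted by $s$ or $D$ is an $(\epsilon,\gamma)$-SOSP. ∎

## B Proofs of Lemma, Theorem and Corollary in Section 4

**Proof (of Lemma 4.1).** We use the convention $\ln0=-\infty$. Put $\alpha=\frac12+\frac1\ell\in(\frac12,\frac34]$ and $\phi(v)=e^{-\alpha v}\ln|1-e^v|$.

Euler's formula states that $\mathrm{p.v.}\int_0^\infty\frac{y^{z-1}}{1-y}dy=\pi\cot\pi z$ for $0<z<1$. Integration by parts therefore gives
$$\int_{\mathbb R}\phi=\int_0^\infty y^{-1-\alpha}\ln|1-y|\,dy=\frac\pi\alpha\cot\pi\alpha=-\frac\pi\alpha\tan\frac\pi\ell\le-\frac{13}\ell .$$

For $0<h\le1/2$, let $\phi_h(v)=e^{-\alpha v}\ln\max\{|1-e^v|,h\}\ge\phi(v)$. Uniformly in $\alpha\in[\frac12,\frac34]$,
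$$\int(\phi_h-\phi)\le4\int_{|1-y|<h}\ln\frac h{|1-y|}\,dy=8h,$$
$$\int|\phi_h'|\le\alpha\int|\phi|+\int_{y>0,\ |1-y|>h}\frac{y^{-\alpha}}{|1-y|}\,dy\le C\ln\frac1h .$$
A Riemann sum of $\phi_h$ with mesh $h$ differs from its integral by at most $h\int|\phi_h'|$. Choose $h=c_1/\ell^2$, with an absolute $c_1\le1$ so small that $8h+Ch\ln(1/h)\le1/\ell$. Set $\lambda_i=e^{-ih}$ for $i\in\mathbb Z$. The Riemann sum at the points $\ln\eta-ih$ gives
$$h\sum_{i\in\mathbb Z}\lambda_i^{-\alpha}\ln|1-\eta\lambda_i|\le-\frac{12\,\eta^\alpha}\ell\qquad\text{for all }\eta>0 .\tag{8}$$

Let $n$ be the least integer with $K\lambda_n\le\ell^{-4}$, so that $n\le C\ell^3$. Let $S(\eta)$ be the part of the left side of (8) with $0\le i<n$. We claim that
$$S(\eta)\le-\tfrac h2\ln(1+\eta)\qquad\text{for }0\le\eta\le K.\tag{9}$$

If $2\le\eta\le K$, the terms with $i<0$ are positive. Since $\ln(1-y)\ge-2y$ on $[0,\frac12]$, the terms with $i\ge n$ sum to at least
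$$-2\eta^\alpha h\sum_{i\ge n}(\eta\lambda_i)^{1-\alpha}\ge-2\eta^\alpha h\sum_{i\ge n}(\eta\lambda_i)^{1/4}\ge-\frac{2\eta^\alpha}\ell\cdot\frac h{1-e^{-h/4}}\ge-\frac{10\,\eta^\alpha}\ell .$$
So $S(\eta)\le-2\eta^\alpha/\ell$, and (9) follows from $\ln(1+\eta)\le\sqrt\eta\le\eta^\alpha$.

If $0\le\eta\le2$, all terms of $S(\eta)$ are nonpositive. One of them has $\lambda_i\in[\frac14,\frac12]$ and is at most $-h\eta\lambda_i^{1-\alpha}\le-h\eta/2$. This proves (9).

Finally, since $K^{1/\ell}=e$ and $\ell^{4/\ell}\le4$,
$$Z:=h\sum_{0\le i<n}\lambda_i^{-\alpha}\le\frac{\lambda_n^{-\alpha}}\alpha\le2(e^hK\ell^4)^\alpha\le C\sqrt K\,\ell^2 .$$
Take $\mu_i=h\lambda_i^{-\alpha}/Z$. Dividing (9) by $Z$ proves the lemma, because $h/(2Z)\ge c/(\sqrt K\ell^4)$. ∎

**Proof (of Theorem 4.2).** It suffices to construct a function $F$ for $\gamma=R=1$ and step-sizes in $[0,K]$, and then take $f(x)=\gamma R^2F(x/R)$. Let $n,\lambda_i,\mu_i,a$ be as in Lemma 4.1. We may assume that $2a\ell\le1$.

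Split the coordinates into $\bar p=\lfloor d/n\rfloor\ge d/(2n)$ blocks $x_1,\dots,x_{\bar p}\in\mathbb R^n$. Each leftover coordinate contributes half its square to $F$ and plays no further role. Fix two smooth even functions, independent of all parameters:

- $g:\mathbb R\to[0,1]$ is nondecreasing on $[0,\infty)$, equals $0$ on $[-3,3]$, and equals $1$ outside $(-4,4)$.
- $b\ge0$ has compact support, and $b(y)=\frac32y^2$ on $[-4,4]$.

Put $\Psi(x_p)=\prod_ig(x_{p,i})$ and $V(x_p)=\sum_ib(x_{p,i})$, with the conventions $\Psi(x_0)\equiv1$ and $V(x_{\bar p+1})\equiv0$. Define
$$F(x)=\frac12\sum_{p,i}\lambda_ix_{p,i}^2-\sum_{p=1}^{\bar p}\Psi(x_{p-1})V(x_p).$$
Its partial derivatives are
$$\partial_{p,i}F=\lambda_ix_{p,i}-\Psi(x_{p-1})\,b'(x_{p,i})-\partial_i\Psi(x_p)\,V(x_{p+1}).\tag{10}$$
Call a block *closed* if one of its coordinates has modulus at most $3$. At a closed block, both $\Psi$ and $\nabla\Psi$ vanish.

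*Step 1: regularity.* Each term $\Psi(x_{p-1})V(x_p)$ depends on at most $2n$ variables, and its partial derivatives up to order three are bounded by $Cn$. Its second and third derivative tensors therefore have norms at most $Cn^2$ and $Cn^{5/2}$. Terms with the same parity of $p$ use disjoint variables. Hence $L\le C\ell^6$ and $\rho\le C\ell^8$.

The second sum in $F$ lies in $[0,Cd]$. So $F$ is coercive, $F\ge-Cd$ everywhere, and $F\le d/2$ on $[-1,1]^d$.

*Step 2: no block is closed at a $(1,1)$-SOSP.* Suppose that $|x_{p,i}|<4$ at such a point, with $p$ minimal. Then $\Psi(x_{p-1})=1$. Since $yg'(y)\ge0$ and $V\ge0$, (10) gives
$$x_{p,i}\,\partial_{p,i}F\le(\lambda_i-3)x_{p,i}^2\le-2x_{p,i}^2 .$$
Thus $\|\nabla F\|\le1$ forces $|x_{p,i}|\le1/2$. As $g$ vanishes near this value, $\partial_{p,i}^2F=\lambda_i-3\le-2$. This contradicts $\lambda_{\min}(\nabla^2F)\ge-1$.

*Step 3: a block contracts while it waits.* Let $\tau_p\le\infty$ be the first time at which block $p$ is not closed, and put $\tau_0=0$. Let $A_t=\sum_{s<t}\ln(1+\eta^s)$. We claim that, for $0\le p<\bar p$ and every finite $t\le\tau_p$,
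$$x^t_{p+1,i}=x^0_{p+1,i}\prod_{s<t}(1-\eta^s\lambda_i)\ \text{ for all }i,\qquad\min_i|x^t_{p+1,i}|\le e^{-aA_t}.\tag{11}$$
The first statement implies the second, by Lemma 4.1, $\|x^0\|_\infty\le1$ and $\min_i|y_i|\le\prod_i|y_i|^{\mu_i}$.

The first statement is trivial at $t=0$. Suppose that (11) holds at some $t<\tau_p$. Then blocks $p$ and $p+1$ are both closed at time $t$. So (10) reduces to $\partial_{p+1,i}F=\lambda_ix_{p+1,i}$, and (11) holds at $t+1$.

*Step 4: the waiting times grow geometrically.* Suppose that $\tau_{p+1}$ is finite. By (11), $\tau_p<\tau_{p+1}$, and some coordinate $x_{p+1,i}$ has modulus at most $e^{-aA_{\tau_p}}$ at time $\tau_p$.

While this coordinate has modulus at most $3$, (10) shows that a step multiplies it by $1-\eta^t(\lambda_i-3\Psi(x_p^t))$. This factor has modulus at most $1+3\eta^t\le(1+\eta^t)^3$. The modulus of the coordinate exceeds $3$ no later than time $\tau_{p+1}$. Considering the first time after $\tau_p$ at which it does, we get
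$$1<\ln3\le-aA_{\tau_p}+3(A_{\tau_{p+1}}-A_{\tau_p}).$$
That is, $A_{\tau_{p+1}}\ge(1+\frac a3)A_{\tau_p}+\frac13$.

If $x^t$ is a $(1,1)$-SOSP, then $\tau_{\bar p}\le t$ by Step 2. Solving the recursion and using $A_t\le t\ln(1+K)\le2\ell t$, we obtain
$$t\ge\frac{(1+a/3)^{\bar p}-1}{2a\ell}\ge e^{a\bar p/6}-1\ge\exp\Big(\frac{c\,d}{\sqrt K\,\ell^7}\Big)-1 .\qquad∎$$

**Proof (of Corollary 4.3).** For (a), apply Theorem 3.1 with $\zeta=e^{-d}$. Here $k=\mathcal O(d^{3/2}\ln d)$ and $L\Delta/G^2\le d^3k^{16}$.

For (b), apply Theorem 4.2 with $R=1$ and $K=d^2/\ln^{18}d$, so that $\ell\le2\ln d$. For large $d$, the resulting function belongs to the class, and $d/(\sqrt K\ell^7)\ge2^{-7}\ln^2d$. ∎
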